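# On finding an inclusionwise maximal k-club in a graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-club is a set of vertices that induces a subgraph of diameter at most $k$. Mahdavi Pajouh and Balasundaram proved that deciding whether a given $k$-club lies in a larger one is NP-complete for every fixed $k\ge2$. Their theorem leaves room for a polynomial-time algorithm that outputs a maximal $k$-club of its own choosing. In this article, we show that no such algorithm exists for any fixed $k\ge2$, unless $P=NP$. This holds on graphs of diameter $k+1$, which can be taken to be bipartite when $k$ is odd. It still holds if the algorithm need only return a $k$-club that cannot be enlarged by a factor greater than $n^{1/3-\epsilon}$, where $n$ is the order of the graph. For 2-clubs in general graphs we raise the exponent $1/3$ to $1/2$, which is best possible. We also determine the exact complexity of the problem: for every fixed $k\ge2$, finding a maximal $k$-club is equivalent to finding a maximum one, under polynomial-time reductions that make a single call.

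*Keywords:* Clique, $k$-club, Maximality by inclusion, Search problems, Computational complexity

## 1. Introduction

All graphs in this article are finite, simple and undirected. For a graph $G=(V,E)$ of order $n$, we write $G[S]$ for the subgraph induced by $S\subseteq V$, $N(v)$ for the set of neighbors of $v$, and $\operatorname{diam}(G)$ for the largest distance between two vertices. Cliques are the classical model of a cohesive group in a network. The following relaxation, which comes from social network analysis [1,2], asks only that members be joined by short paths within the group.

**Definition 1.** A set $S\subseteq V$ is a *$k$-club* if $\operatorname{diam}(G[S])\le k$. It is *maximal* if no $k$-club properly contains it, and *maximum* if no $k$-club has more vertices.

**Definition 2.** For $\rho\ge1$, a $k$-club $S$ is *$\rho$-maximal* if every $k$-club containing $S$ has at most $\rho|S|$ vertices.

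The 1-maximal $k$-clubs are the maximal ones. Any $k$-club whose size is within a factor $\rho$ of the maximum is also $\rho$-maximal. Definition 2 therefore relaxes both maximality and approximate optimality.

A maximal clique can be built by adding one vertex at a time. This method fails for $k$-clubs. In a cycle of length five, three consecutive vertices form a 2-club to which no single vertex can be added, although the whole cycle is a 2-club. This article asks whether any other method can find a maximal $k$-club efficiently.

### 1.1. Previous work and our contributions

The maximum $k$-club problem is NP-hard for every fixed $k$, even on graphs of diameter $k+1$ [4,5]. For fixed $k\ge2$, Marinček and Mohar [6] proved hardness of approximation within $n^{1/3-\epsilon}$. Asahiro et al. [7,8] raised this to $n^{1/2-\epsilon}$ and gave an $O(n^{1/2})$-approximation algorithm. Such results do not settle the complexity of maximality, as the example of cliques shows.

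The closest earlier result is due to Mahdavi Pajouh and Balasundaram [3]. They considered $k$-CLUB MAXIMALITY TESTING ($k$-CMT), which asks whether a given $k$-club $D$ is properly contained in another, and proved it NP-complete for every fixed $k\ge2$. It follows that a maximal $k$-club *containing a prescribed set* is hard to find. The same conclusion does not follow when any maximal $k$-club is acceptable. For instance, adding an isolated vertex to a graph leaves testing as hard as before but makes finding trivial.

On the positive side, [3] identifies graphs on which both tasks take polynomial time, including bipartite graphs for $k=2$. Golovach et al. [9] showed that in 4-chordal and AT-free graphs, every maximal clique of the $k$th power is a $k$-club, so both tasks are easy there too. Shahinpour and Butenko [10] gave a sufficient condition for maximality, and Garvardt et al. [11] studied large $k$-clubs containing prescribed vertices.

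For another nonhereditary model, Casteigts et al. [12] recently showed that it is NP-hard to decide whether a temporal graph has any nontrivial temporally connected subgraph. That route is not available for $k$-clubs, since every closed neighborhood is a $k$-club when $k\ge2$. Chen and Toda [13] studied the complexity of selecting maximal solutions in general. To our knowledge, the complexity of finding an arbitrary maximal $k$-club has not been determined for any $k\ge2$.

We settle this question in Section 2. For every fixed $k\ge2$, we turn a satisfiable formula into a graph in which *every* maximal $k$-club reveals a satisfying assignment. The same reduction shows that $n^{1/3-\epsilon}$-maximal $k$-clubs are NP-hard to find. It also contains the theorem of [3], and extends that theorem to bipartite graphs for odd $k\ge3$. In Section 3, we show that finding a maximal $k$-club is exactly as hard as finding a maximum one. In Section 4, we obtain the optimal exponent for approximately maximal 2-clubs. Section 5 lists the questions that remain open.

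## 2. NP-hardness of finding a maximal k-club

Throughout, $\varphi$ is a formula in conjunctive normal form (CNF). Without loss of generality, it has $m\ge1$ clauses, no clause is empty, and no clause contains two complementary literals.

**Theorem 1.** *For every fixed integer $k\ge2$, there are a constant $\gamma$ and a polynomial-time algorithm that maps a CNF formula $\varphi$ to a graph $G$ and a $k$-club $D$ in $G$ with the following properties. The order $n$ of $G$ satisfies $\gamma n^{2/3}<n-n^{1/3}$, and:*

a. *If $\varphi$ is satisfiable, then every maximal $k$-club in $G$ has at least $n-n^{1/3}$ vertices.*

b. *From any $k$-club in $G$ with more than $\gamma n^{2/3}$ vertices, a satisfying assignment for $\varphi$ can be computed in polynomial time.*

c. *$D$ is maximal if and only if $\varphi$ is unsatisfiable.*

*Moreover, $G$ has diameter $k+1$, and it is bipartite if $k$ is odd.*

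**Proof.** The difficulty is that every edge and every closed neighborhood is a $k$-club, and each of them must extend to a $k$-club that encodes a satisfying assignment. We use five copies of $\varphi$. A $k$-club that contains no literal of some copy can be enlarged by solving that copy. A $k$-club that contains literals of all five copies must contain a long auxiliary path, and this path forces it to solve one of the copies.

We first introduce terminology that separates this logic from the calculation of distances.

**Definition 3.** A *demand system* $(B,P)$ consists of a bipartite graph $B$ with sides $L$ and $R$, and a set $P$ of pairs of vertices, called *demands*, each contained in $L$ or in $R$. A *witness* of a demand is a common neighbor of its two vertices in $B$. A set $T\subseteq V(B)$ is *closed* if every demand contained in $T$ has a witness in $T$. A set is *free* if it contains no demand. A *cover* is a family $\mathcal F$ of free sets such that every free set of one or two vertices lies in a member of $\mathcal F$.

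The first construction turns closed sets into $k$-clubs. Pendant paths and a densely connected center are familiar devices in hardness proofs for $k$-clubs (see [3,5,7]).

**Construction A.** Let $(B,P)$ be a nonempty demand system with a cover $\mathcal F$, and put $r=\lfloor k/2\rfloor$.

1. Replace every edge of $B$ by a path of length $r$, and call the result $B'$. Add all subdivision vertices to every member of $\mathcal F$. Fix a proper coloring $\sigma:V(B')\to\{0,1\}$ in which the two vertices of each demand have the same color. For odd $r$, extend the coloring of $B$ by its sides. For even $r$, give every vertex of $B$ color 0.
2. Attach to each $v\in V(B')$ a pendant path of length $r-1$, and denote its far end by $v^*$. Thus $v^*=v$ when $r=1$.
3. If $k$ is even, add a *connector* $z_F$ for each $F\in\mathcal F$, adjacent to $v^*$ for all $v\in F$. Make the connectors a clique.
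4. If $k$ is odd, add two connectors $z_F^0,z_F^1$ for each $F\in\mathcal F$, and join $v^*$ to $z_F^{\sigma(v)}$ for all $v\in F$. Join $z_F^0$ to $z_{F'}^1$ for all $F,F'\in\mathcal F$, including $F=F'$.

Call the resulting graph $G_0$, and let $Z=V(G_0)\setminus V(B)$. Since $k$ is fixed, $G_0$ has $O(|V(B)|+|E(B)|+|\mathcal F|)$ vertices.

**Claim 1.** *The graph $G_0$ has diameter at most $k+1$, and it is bipartite if $k$ is odd. Furthermore:*

a. *If $T$ is closed, then $T\cup Z$ is a $k$-club in $G_0$.*

b. *If $S$ is a $k$-club in $G_0$, then $S\cap V(B)$ is closed.*

c. *The maximal $k$-clubs in $G_0$ are exactly the sets $T\cup Z$ with $T$ a maximal closed set.*

**Proof.** For odd $k$, extend $\sigma$ along the pendant paths and give $z_F^i$ the color $i+r \pmod 2$. This is a proper 2-coloring of $G_0$.

Define the *height* of a vertex to be $r$ on $B'$, to decrease by one at each step along a pendant path, and to be 0 on connectors. The heights of adjacent vertices differ by at most one. A vertex of height $h$ reaches a connector by a path of length $h$ whose other vertices lie in $Z$. The connectors induce a subgraph of diameter at most $k-2r+1$. Hence any two vertices of heights $h,h'$ are joined by a path with interior in $Z$ and length at most
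$$h+h'+k-2r+1. \tag{1}$$
In particular, $\operatorname{diam}(G_0)\le k+1$.

To prove a, take distinct $u,v\in T\cup Z$. By (1), we may assume that both lie in $B'$. If they form a demand, a witness in $T$ gives a path of length $2r$. Otherwise some $F\in\mathcal F$ contains both. Their pendant paths and the connectors of $F$ then give a path of length $2r$ for even $k$, and at most $2r+1$ for odd $k$.

To prove b, let $\{u,v\}\subseteq S$ be a demand, and let $Q$ be a path from $u$ to $v$ in $G_0[S]$ of length at most $k$. Its length is at most $2r$, because for odd $k$ its ends have the same color.

Suppose $Q$ contains a connector. Then its height falls from $r$ to 0 and returns to $r$, changing at every step. So $Q$ consists of the pendant paths of $u$ and $v$ and one connector adjacent to both $u^*$ and $v^*$. This is impossible, since no member of $\mathcal F$ contains a demand.

Thus $Q$ lies in $B'$, and it subdivides a path of $B$ with at most two edges. As $u$ and $v$ are nonadjacent in $B$, this path has a middle vertex, which is a witness in $S$.

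By a and b, every $k$-club $S$ is contained in the $k$-club $S\cup Z$, and the $k$-clubs containing $Z$ are exactly the sets $T\cup Z$ with $T$ closed. This proves c. □

We next build a demand system from $\varphi$. Steps 3–5 are modeled on the way a quadrangle generates a projective plane by repeated joins and intersections [14].

**Construction B.**

1. For $i=1,\dots,5$, create a set $X_i\subseteq L$ of *literal vertices*, one for each of the two literals of every variable. For each clause $C$, create two *guards* $a_{i,C},b_{i,C}\in R$, both adjacent to the literals of $C$ in $X_i$. Every complementary pair in $X_i$ is a demand, and so is every pair $\{a_{i,C},b_{i,C}\}$. Let $A_i$ be the set of guards with first index $i$. A *selection* consists of one guard from each of $A_1,\dots,A_5$. List the selections as $f_1,\dots,f_M$, where $M=(2m)^5$.

2. Create vertices $w_1,\dots,w_5\in L$. Steps 3–6 build a *trigger* on five sets $Y_1,\dots,Y_5$; the trigger consists of the vertices created in those steps. Perform them twice, with separate new vertices. The first trigger uses $Y_i=X_i$, and the second uses $Y_i=\{w_i\}$.

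3. For each index pair $ij\in\{12,34,13,24,14,23,15\}$ and all $y\in Y_i$, $y'\in Y_j$, create a vertex in $R$ adjacent to $y$ and $y'$, and make $\{y,y'\}$ a demand. Let $H_{ij}$ be the set of vertices created for $ij$.

4. Create $\alpha,\beta,p_0\in L$. Join $\alpha$ to all of $H_{12}\cup H_{34}$, join $\beta$ to all of $H_{13}\cup H_{24}$, and join $p_0$ to all of $H_{15}\cup H_{23}$. Make $\{h,h'\}$ a demand whenever $(h,h')$ belongs to $H_{12}\times H_{34}$, $H_{13}\times H_{24}$ or $H_{15}\times H_{23}$.

5. Let $\Gamma_s$ be $\{\alpha\}$, $H_{14}$, $\{\beta\}$ or $H_{23}$ according as $s\equiv0,1,2$ or $3\pmod4$. For $s=0,\dots,8M-1$, create a vertex $p_{s+1}$ adjacent to $p_s$ and to all of $\Gamma_s$, and make $\{p_s,g\}$ a demand for every $g\in\Gamma_s$. Here $p_s\in L$ for even $s$, and $p_s\in R$ for odd $s$.

6. For $t=1,\dots,M$, join both $p_{8t-6}$ and $p_{8t}$ to the five guards of $f_t$, and make $\{p_{8t-6},p_{8t}\}$ a demand.

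7. Let $B_1$ be the graph built so far, and put $\mu=|V(B_1)|+|E(B_1)|$. Note that $\mu>10$. Choose a prime $q$ between $\max(\mu,q_0)$ and twice that number, where the constant $q_0$ is fixed below. Add the $q^2$ *points* of the affine plane $\mathbb F_q^2$ to $L$. For $j=1,\dots,5$, add each of the $q$ lines of slope $j$ to $R$, adjacent to its own points and to $w_j$. Any two points on one of these $5q$ lines form a demand. Any two of these lines with the same slope also form a demand.

This gives a demand system $(B,P)$ in polynomial time. The prime exists by Bertrand's postulate and can be found by trial division. Let $K$ be the set of vertices of $B$ that are neither literal vertices nor guards. We call the demands of Steps 3, 4, 5 and 7 *forcing*.

**Claim 2.**

a. *A complementary pair has no witness. The witnesses of $\{a_{i,C},b_{i,C}\}$ are the literals of $C$ in $X_i$.*

b. *In either trigger, the witnesses of $\{p_{8t-6},p_{8t}\}$ are the guards in $f_t$.*

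c. *Each forcing demand has exactly one witness. It is the vertex joined to both members in the step that creates the demand, and it lies in $K$.*

**Proof.** The neighbors of a vertex of $X_i$ are guards in $A_i$ and vertices from Step 3. No guard is adjacent to complementary literals, and a vertex from Step 3 has at most one neighbor in $X_i$. The neighbors of a guard are the literals of its clause and some vertices $p_s$. Each $p_s$ is joined to at most one selection, and so to at most one guard in $A_i$. This proves a.

Within either trigger, $N(p_0)=\{p_1\}\cup H_{15}\cup H_{23}$, and for $s\ge1$,
$$N(p_s)\subseteq\{p_{s-1},p_{s+1}\}\cup\Gamma_{s-1}\cup A_1\cup\dots\cup A_5. \tag{2}$$
The vertices $p_{8t-6}$ and $p_{8t}$ have no common neighbor of the form $p_s$. The sets $\Gamma_{8t-7}=H_{14}$ and $\Gamma_{8t-1}=H_{23}$ are disjoint. This proves b.

For c, we consider the four steps in turn.

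*Step 3.* Apart from vertices created in Step 3, a vertex of $X_i$ is adjacent only to guards in $A_i$, and $w_i$ is adjacent only to lines of slope $i$. So the only common neighbor of $y$ and $y'$ is the vertex created for this pair.

*Step 4.* A vertex of $H_{ij}$ has exactly two neighbors outside its trigger, one in $Y_i$ and one in $Y_j$. The index pairs of $h$ and $h'$ are disjoint, so any common neighbor lies in the trigger. There, a vertex of $H_{12}$, $H_{13}$ or $H_{15}$ has only the neighbor $\alpha$, $\beta$ or $p_0$, respectively.

*Step 5.* A vertex $g\in\Gamma_s$ is adjacent to no guard, and it is adjacent to $p_j$ only if $j\equiv s+1\pmod4$. There is also no edge between $\{\alpha,\beta\}$ and $H_{14}\cup H_{23}\cup H_{15}$. By (2) and the description of $N(p_0)$, the only common neighbor of $p_s$ and $g$ is $p_{s+1}$.

*Step 7.* Two points lie on only one line. Two distinct lines of slope $j$ have no common point, so their only common neighbor is $w_j$. □

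**Claim 3.** *Let $T$ be a closed set.*

a. *If $T$ meets each of $X_1,\dots,X_5$, or contains at least $2q$ points, then $A_i\subseteq T$ for some $i$.*

b. *If $A_i\subseteq T$, then the literals in $T\cap X_i$ can all be made true, and doing so satisfies $\varphi$. In this case $T\cup K$ is also closed.*

c. *If $\varphi$ is satisfiable and $T$ is a maximal closed set, then $T$ meets every $X_i$ and contains $K$.*

**Proof.** Suppose $T$ contains at least $2q$ points, and fix $j\in\{1,\dots,5\}$. The lines of slope $j$ partition the points. If at most one of them contained two or more points of $T$, then $T$ would have at most $q+(q-1)$ points. So, by Claim 2c, two lines of slope $j$ belong to $T$, and then $w_j\in T$.

Under either hypothesis of a, therefore, $T$ meets all five sets $Y_i$ of one trigger. We apply Claim 2c repeatedly in that trigger. The set $T$ meets every $H_{ij}$, and so it contains $\alpha$, $\beta$ and $p_0$. It thus meets every $\Gamma_s$, and by induction it contains every $p_s$. By Claim 2b, it meets every selection. If each $A_i$ had a guard outside $T$, these five guards would form a selection disjoint from $T$. This proves a.

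If $A_i\subseteq T$, Claim 2a shows that $T\cap X_i$ contains no complementary pair and contains a literal of every clause. Now consider a demand contained in $T\cup K$. If it comes from Step 1, it is already contained in $T$. If it comes from Step 6, it has a witness in $A_i$. If it is forcing, it has a witness in $K$. This proves b.

For c, suppose $T\cap X_i=\emptyset$. Let $X\subseteq X_i$ consist of the literals that are true in some satisfying assignment, and put
$$T'=T\cup K\cup A_i\cup X.$$
We check that $T'$ is closed. A Step 1 demand of a copy $j\ne i$ that lies in $T'$ already lies in $T$. In copy $i$, the set $T'\cap X_i=X$ contains no complementary pair and contains a witness for every pair $\{a_{i,C},b_{i,C}\}$. Every Step 6 demand has a witness in $A_i$, and every forcing demand has one in $K$.

Since $X\ne\emptyset$, this contradicts the maximality of $T$. Hence $T$ meets every $X_i$. By a and b, the set $T\cup K$ is closed, and so $K\subseteq T$. □

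**Claim 4.** *In polynomial time, one can compute a closed set $T^*$ that is disjoint from $X_5$ and is maximal whenever $\varphi$ is unsatisfiable.*

**Proof.** Let $T_0$ consist of:

- the positive literals in $X_1,\dots,X_4$;
- all guards $a_{i,C}$, and those guards $b_{i,C}$ for which $i\le4$ and $C$ contains a positive literal;
- from the first trigger, the vertices $\alpha,\beta$ and all the sets $H_{ij}$ other than $H_{15}$.

The demands inside $T_0$ are guard pairs with a positive literal as witness, Step 3 demands among $X_1,\dots,X_4$, and Step 4 demands with witness $\alpha$ or $\beta$. Hence $T_0$ is closed.

For $U\subseteq V(B)$, obtain $U^+$ by repeatedly adding the witness of any forcing demand contained in the current set. By Claim 2c, we have $U^+\setminus U\subseteq K$, and every closed set containing $U$ contains $U^+$. Start with $T=T_0$. While there is a vertex $v\in K\setminus T$ such that $(T\cup\{v\})^+$ is closed, replace $T$ by this set. Let $T^*$ be the result. It is closed, and it differs from $T_0$ only within $K$.

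Suppose $\varphi$ is unsatisfiable and a closed set $T'$ properly contains $T^*$. By Claims 3a and 3b, $T'$ misses $X_5$. By Claim 2a, it has no negative literal in $X_1,\dots,X_4$, and consequently no guard outside $T_0$. Thus $T'\setminus T^*\subseteq K$.

Choose $v\in T'\setminus T^*$ and let $U=(T^*\cup\{v\})^+\subseteq T'$. Every forcing demand in $U$ has its witness in $U$. Every other demand in $U$ has a witness in $T'$. This witness is a literal vertex or a guard, so it lies in $T_0\subseteq U$. Hence $U$ is closed, and the procedure could not have stopped at $T^*$. □

We now assemble $G$. Let $\mathcal F$ consist of the following free sets:

- the point set of each line that is vertical or has slope outside $\{1,\dots,5\}$;
- the point set of each vertical line together with any one vertex of $B$ that is not a point;
- every free set of one or two vertices that are not points.

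This family is a cover. At most $\mu+5q\le6q$ vertices of $B$ are not points, so $|V(B)|$, $|E(B)|$ and $|\mathcal F|$ are all $O(q^2)$. Construction A therefore gives a graph $G_0$ with at most $\gamma_0q^2$ vertices, where $\gamma_0$ depends only on $k$. Put $\gamma=\gamma_0+2$, and fix $q_0$ so that $\gamma n^{2/3}<n-n^{1/3}$ for all $n\ge q_0^3$.

The points are pairwise nonadjacent in $G_0$. Obtain $G$ by replacing each point with $q$ pairwise nonadjacent copies, each having the neighbors of that point. Then $n\ge q^3$, and $G$ is bipartite if $G_0$ is.

Let $\pi:V(G)\to V(G_0)$ be the natural projection. It maps edges to edges, so it maps $k$-clubs to $k$-clubs. Conversely, if $S_0$ is a $k$-club in $G_0$ with at least two vertices, then $\pi^{-1}(S_0)$ is a $k$-club in $G$. Indeed, paths lift, and two copies of a point of $S_0$ have a common neighbor in $\pi^{-1}(S_0)$. Every maximal $k$-club of the connected graph $G_0$ has at least two vertices. By Claim 1c, it follows that the maximal $k$-clubs of $G$ are exactly the sets
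$$\pi^{-1}(T\cup Z),\qquad T\text{ a maximal closed set}. \tag{3}$$
Lifting paths also gives $\operatorname{diam}(G)\le k+1$. Equality holds by Claim 1b, because $V(B)$ contains a complementary pair and is not closed.

If $\varphi$ is satisfiable, then by (3) and Claim 3c, a maximal $k$-club in $G$ omits only literal vertices and guards. There are at most $\mu\le q\le n^{1/3}$ of these. This proves part a.

If a $k$-club $S$ has more than $\gamma n^{2/3}\ge(\gamma_0+2)q^2$ vertices, then more than $2q^2$ of them are copies of points. The closed set $\pi(S)\cap V(B)$ thus contains at least $2q$ points, and Claims 3a and 3b yield a satisfying assignment. This proves part b.

Finally, let $D=\pi^{-1}(T^*\cup Z)$. If $\varphi$ is unsatisfiable, $D$ is maximal by Claim 4 and (3). If $\varphi$ is satisfiable, $D$ is not maximal by Claim 3c and (3), since $T^*$ misses $X_5$. This proves part c and completes the proof of Theorem 1. □

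**Corollary 1.** *Fix $k\ge2$ and $0<\epsilon\le1/3$. Unless $P=NP$, no polynomial-time algorithm finds a maximal $k$-club, or even an $n^{1/3-\epsilon}$-maximal $k$-club, in every graph of diameter $k+1$. The problem $k$-CMT is NP-complete on these graphs. For odd $k$, both statements hold on bipartite graphs of diameter $k+1$.*

**Proof.** Run such an algorithm on the graph of Theorem 1, and let $S$ be its output. If $\varphi$ is unsatisfiable, then $|S|\le\gamma n^{2/3}$. If $\varphi$ is satisfiable, then $S$ lies in a maximal $k$-club with at least $n-n^{1/3}$ vertices, so
$$|S|\ge\frac{n-n^{1/3}}{n^{1/3-\epsilon}}>\gamma n^{2/3}$$
for all sufficiently large $n$. Thus $|S|$ decides satisfiability, apart from formulas of bounded size. The statements about $k$-CMT follow from Theorem 1c, since a larger $k$-club is a certificate that can be checked in polynomial time. □

## 3. Maximality by inclusion and maximum cardinality

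Corollary 1 shows that one maximal $k$-club can answer one satisfiability question. We now show that it can answer polynomially many at once, and use this to locate the problem exactly.

A *search problem* assigns to each input a nonempty set of acceptable outputs. A *one-call reduction* between search problems consists of polynomial-time maps $f,g$ such that $g(x,y)$ is acceptable for $x$ whenever $y$ is acceptable for $f(x)$. A *witness oracle* receives a CNF formula and either returns a satisfying assignment or correctly reports that none exists. The class $FP^{NP}[\log,\mathrm{wit}]$ consists of the search problems that can be solved in polynomial time with $O(\log|x|)$ queries to a witness oracle, whichever satisfying assignments it returns (see [15]). Chen and Toda [13] obtained completeness results of a similar kind for other maximality problems.

**Theorem 2.** *For every fixed $k\ge2$, finding a maximal $k$-club is complete for $FP^{NP}[\log,\mathrm{wit}]$ under one-call reductions. In particular, finding a maximal $k$-club and finding a maximum $k$-club are equivalent under such reductions.*

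**Proof.** Binary search on the size finds a maximum $k$-club with $O(\log n)$ witness queries, and a maximum $k$-club is maximal. So both problems lie in the class, and it remains to prove hardness of finding a maximal one.

Given formulas $\varphi_1,\dots,\varphi_t$, apply Construction B to each and take the disjoint union of the demand systems. A set is closed in the union exactly when its part in each system is closed. Hence a maximal closed set restricts to a maximal closed set in each system. Apply Construction A to the union, with the cover consisting of all free sets of one or two vertices. By Claims 1c and 3, any maximal $k$-club in the resulting graph yields a satisfying assignment for *every* satisfiable $\varphi_j$. Since assignments can be checked, it also tells us which formulas are satisfiable.

The rest is the standard argument on lexicographically largest answer sequences, as in Krentel [16]. Consider an algorithm for a problem in the class, and an input $x$. By adding a clock and dummy queries, we may assume that it runs in polynomial time and makes exactly $\ell=O(\log|x|)$ queries, even when it receives wrong answers. Call a run *sound* if each positive answer comes with an assignment that satisfies the query. Negative answers in a sound run may be wrong. The *pattern* of a run is the string in $\{0,1\}^\ell$ that has a 1 for each positive answer.

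For each of the polynomially many strings $\tau\in\{0,1\}^\ell$, the Cook–Levin construction gives a formula $\varphi_\tau$ that is satisfiable exactly when a sound run with pattern $\tau$ exists. Such a run can be read from any satisfying assignment. The formula for the all-zero pattern is satisfiable. From one maximal $k$-club, we therefore obtain a sound run whose pattern is lexicographically largest.

This run has no wrong answer. Otherwise, we could replace a wrong negative answer by a satisfying assignment and answer all later queries negatively, obtaining a sound run with a larger pattern. The output of the run is thus acceptable for $x$. □

## 4. A tight bound for approximately maximal 2-clubs

For $k=2$, the exponent in Corollary 1 can be raised until it meets the guarantee given by a single closed neighborhood. The hardness statement below also implies the case $k=2$ of the inapproximability theorem of [7].

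**Theorem 3.** *A $\sqrt n$-maximal 2-club can be found in polynomial time in every graph. For every fixed $0<\epsilon\le1/2$, no polynomial-time algorithm finds an $n^{1/2-\epsilon}$-maximal 2-club in every graph, unless $P=NP$.*

**Proof.** The first statement follows from the usual degree bound, as in [7]. Let $S$ consist of a vertex of maximum degree $\Delta$ and its neighbors. Any 2-club has at most $\min(n,\Delta^2+1)\le\sqrt n\,|S|$ vertices.

For the second statement, we use a slightly more general form of Construction A. When $k=2$, the construction only adds a clique of connectors to $B$. Claims 1a–c then hold for an arbitrary graph $B$, provided that the demands are nonadjacent pairs. Moreover, $\mathcal F$ need only cover the single vertices and the nonadjacent free pairs. Indeed, each connector is within distance two of every vertex through connectors. Two vertices of a closed set are adjacent, have a witness in the set, or share a connector. The two vertices of a demand share no connector.

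Perform Steps 1–6 of Construction B to obtain $B_1$, its demands, and the number $\mu$. Choose a prime $q$ between $\mu^{\lceil1/\epsilon\rceil}$ and twice that number. We replace Step 7 by an affine form of the polarity graph of Erdős, Rényi and Sós [17] and Brown [18]. Its vertices are the points of $\mathbb F_q^2$, and distinct points $(x,y)$ and $(x',y')$ are adjacent when $y+y'=xx'$. A *column* is the set of points with a given first coordinate.

A common neighbor $(s,t)$ of two distinct points $(x,y)$ and $(x',y')$ must satisfy
$$y+t=xs,\qquad y'+t=x's.$$
These equations have no solution if $x=x'$, and exactly one otherwise. If the solution equals one of the two given points, then those points are adjacent. Hence two points in the same column have no common neighbor, while two nonadjacent points in different columns have exactly one. Since no two points have two common neighbors, among any three neighbors of a point there are two that are nonadjacent.

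Form $B$ from this graph and $B_1$ by identifying $w_j$ with $(0,j)$ for $j=1,\dots,5$. Call the other points *ordinary*. Keep the old demands, and add as a forcing demand each pair of nonadjacent ordinary points in different columns. As before, let $K$ consist of all vertices other than literal vertices and guards.

The vertices $w_j$ lie in one column, and they are pairwise nonadjacent because $q>10$. So the old demands remain nonadjacent pairs and gain no witnesses. Each new demand has a unique witness, which is a point. Thus Claim 2 still holds.

We show that a closed set $T$ with more than $7q$ points contains every $w_j$. Fix $j$, and for $s\in\mathbb F_q$ put
$$u_s=(s,-j),\qquad \lambda_s=\{(x,sx+j):x\ne0\}.$$
The point $u_s$ is adjacent to $w_j$ and to every point of $\lambda_s\setminus\{u_s\}$. The sets $\lambda_s$ partition the points outside column 0. If at most three of them contained four or more points of $T$, then $T$ would have at most $q+3q+3q$ points. So there are at least three nonzero values of $s$ with $|T\cap\lambda_s|\ge4$.

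For each such $s$, the set $T\cap\lambda_s$ contains three neighbors of $u_s$. They are ordinary and lie in different columns, and two of them are nonadjacent. These two form a demand, which forces $u_s\in T$. We obtain three ordinary neighbors $u_s$ of $w_j$ in $T$, again in different columns. The same argument forces $w_j\in T$.

Consequently, the proof of Claim 3 applies with "at least $2q$ points" replaced by "more than $7q$ points."

Let $\mathcal F$ consist of the free sets of one or two vertices of $B_1$, together with every set formed by the ordinary points of one column and one vertex of $B_1$. These sets are free, and they cover all single vertices and all nonadjacent free pairs. There are at most $\mu^2+q\mu\le2q\mu$ of them. Construction A gives a graph of order
$$n\le q^2+\mu+2q\mu\le4q^2.$$

If $\varphi$ is unsatisfiable, Claims 1b, 3a and 3b show that every 2-club has at most $7q+\mu+2q\mu\le4q\mu$ vertices. If $\varphi$ is satisfiable, Claims 1c and 3c show that every maximal 2-club contains all $q^2$ points. Every $n^{1/2-\epsilon}$-maximal 2-club $S$ then satisfies
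$$|S|\ge\frac{q^2}{(4q^2)^{1/2-\epsilon}}\ge\frac{q^{1+2\epsilon}}2\ge\frac{q\mu^2}2>4q\mu.$$
The size of $S$ therefore decides whether $\varphi$ is satisfiable. □

## 5. Conclusion

For every fixed $k\ge2$, it is NP-hard to produce even one maximal $k$-club, and this task is equivalent to producing a maximum one. Unless $P=NP$, no polynomial-time heuristic can therefore guarantee a maximal output on all graphs, and no algorithm that lists maximal $k$-clubs can guarantee its first output in polynomial time.

Two questions remain open. The first concerns bipartite graphs, where a maximal $k$-club can be found in polynomial time for $k=2$ [3] and is NP-hard to find for odd $k\ge3$. Our construction does not cover bipartite graphs for even $k\ge4$. The second concerns approximate maximality for $k\ge3$. There we have proved hardness for the factor $n^{1/3-\epsilon}$, while the algorithm of [8] achieves the factor $O(n^{1/2})$. We have closed this gap only for $k=2$.
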